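\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathrm Q}
\newcommand{\Z}{\mathrm Z}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}

\begin{document}

\title[Sharp Stability of Generalized Clifford and Lipschitz Groups]{On Sharp Stability of Lie Groups Preserving Subspaces of Degenerate Clifford Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A66, 11E88, 47A55}
\keywords{Clifford algebra, degenerate geometric algebra, Lipschitz group, twisted adjoint representation, centralizer, stability}

\begin{abstract}
Filimoshina and Shirokov characterized, by two norm functions, the invertible multivectors of $\G_{p,q,r}$ whose adjoint or twisted adjoint action preserves one of the four subspaces determined by the grade involution and reversion. We strengthen their theorem to a two-sided estimate valid for every invertible multivector. An element that preserves the subspace up to an error $\delta$ lies within relative distance $C(r+1)^{j/2}\delta$ of the corresponding group in the spectral norm, and within $C(r+1)^{j}\delta$ in the $\ell^1$ norm. Here $C$ is an absolute constant, $j\le3$ is explicit, and no bound on the condition number is assumed. Both estimates are optimal up to an absolute factor for all eight groups and all signatures. With infinitely many generators, the factor depending on $r$ disappears.
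\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the real and complex geometric (Clifford) algebras $\G=\G_{p,q,r}$, where the number $r$ of null generators is arbitrary. The Clifford and Lipschitz groups of the theory of spin groups \cite{ABS,Lou} are the stabilizers of the space of vectors under the adjoint representation $\ad$ and the twisted adjoint representation $\check\ad$. Their generalizations $\Gamma^{\ov k}$ and $\check\Gamma^{\ov k}$, $k=0,1,2,3$, are the stabilizers of the sum $\G^{\ov k}$ of the grades congruent to $k$ modulo $4$. The main result of Filimoshina and Shirokov \cite[Theorems 6.1 and 6.6]{FS} is
\begin{equation}\label{FSthm}
\Gamma^{\ov k}=\Q^{\ov k},\qquad \check\Gamma^{\ov k}=\check\Q^{\ov k}.
\end{equation}
The groups on the right consist of the invertible $T$ for which the norm functions $\psi(T)=\wt TT$ and $\chi(T)=\wh{\wt T}T$ lie in the centralizer, respectively the twisted centralizer, of $\G^{\ov k}$.

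These equalities say nothing about an element that preserves $\G^{\ov k}$ only approximately. Continuity does not supply the missing information: the groups are not compact, the algebra has dimension $2^{p+q+r}$, and the most obvious approximate form of \eqref{FSthm} is false (Example \ref{naive}).

We attach three numbers to an arbitrary invertible $T$. The defect $\delta(T)$ measures how far $T$ moves $\G^{\ov k}$. The residual $\nu(T)$ measures the failure of the conditions on $\psi$ and $\chi$. Finally, $d(T)$ is the relative distance from $T$ to the group. The equalities \eqref{FSthm} say that $\delta$ and $\nu$ have the same zeros. We prove that, for all $T$,
\[
\tfrac13\nu(T)\le d(T)\le C\nu(T),\qquad
\tfrac16\delta(T)\le d(T)\le C(r+1)^{j/\rho}\delta(T).
\]
Here $\rho=1$ for the $\ell^1$ norm, $\rho=2$ for the spectral norm, $j$ is given in Table \ref{tab}, and $C$ is an absolute constant. We also prove that the factor $(r+1)^{j/\rho}$ is optimal in every case. In particular, the estimates do not deteriorate as $p$ and $q$ grow. For the generalized Lipschitz group $\check\Q^{\ov1}$, they do not depend on $r$ either. The new results are Theorems \ref{main}, \ref{sharp}, \ref{angles}, and \ref{infinite}.

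\begin{table}[ht]
\caption{The exponent $j$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc|cccc}\hline
$p+q$&$\Q^{\ov0}$&$\Q^{\ov1}$&$\Q^{\ov2}$&$\Q^{\ov3}$&$\check\Q^{\ov0}$&$\check\Q^{\ov1}$&$\check\Q^{\ov2}$&$\check\Q^{\ov3}$\\ \hline
$0$&0&1&0&3&0&0&2&0\\
$1$&3&1&1&3&3&0&2&2\\
$2$&3&1&1&2&3&0&1&2\\
$3$&2&1&1&1&2&0&1&1\\
$\ge4$&1&1&1&1&1&0&1&0\\ \hline
\end{tabular}
\end{table}

Sections \ref{s2} and \ref{s3} set up the norms and the three quantities. In Section \ref{s4}, we estimate the distance to the centralizers. Earlier results and borrowed ideas are reviewed in Section \ref{s5}. We prove the main theorem in Section \ref{s6} and its optimality in Section \ref{s7}. Section \ref{s8} gives two extensions, and Section \ref{s9} sums up.

\section{Geometric Algebras $\G_{p,q,r}$ and Their Operator Norms}\label{s2}

Let $\G=\G_{p,q,r}$ be the Clifford algebra over $\mathbb R$ or $\mathbb C$ with identity $e$ and anticommuting generators $e_1,\dots,e_n$, where $n=m+r$ and $m=p+q$. We have $e_a^2=\pm e$ for $a\in M:=\{1,\dots,m\}$ and $e_a^2=0$ for $a\in N:=\{m+1,\dots,n\}$. These two sets of generators give the subalgebras $\G_{p,q}$ and $\Lambda$. The ordered products $e_A$, $A\subseteq M\cup N$, form a basis, and we call them blades. The product $e_Ae_B$ is $0$ if $A\cap B\cap N\ne\emptyset$ and is $\pm e_{A\triangle B}$ otherwise. Moreover,
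\begin{equation}\label{comm}
e_Be_A=(-1)^{|A||B|+|A\cap B|}e_Ae_B .
\end{equation}
The \emph{null degree} of $e_A$ is $|A\cap N|$, and its \emph{codegree} is $|N\setminus A|$. A condition on the null degree or codegree of a multivector refers to all blades occurring in it. Let $\Pi_i$ be the coordinate projection onto the elements of codegree at least $i$.

We write $\wh X$ for the grade involute and $\wt X$ for the reverse of $X$. Note that $e_aX=\wh Xe_a$ for $a\in N$. The letter $\tau$ always denotes one of the two anti-automorphisms $X\mapsto\wt X$ and $X\mapsto\wh{\wt X}$. Their joint eigenspaces are
\[
\G^{\ov k}=\operatorname{span}\{e_A:\ |A|\equiv k \bmod 4\},\qquad k=0,1,2,3 .
\]

Fix $\rho\in\{1,2\}$ and put
\[
\Big|\sum_Au_Ae_A\Big|_\rho:=\Big(\sum_A|u_A|^\rho\Big)^{1/\rho},\qquad
\|X\|:=\max_{|U|_\rho=1}|XU|_\rho .
\]
For $\rho=1$ we have $\|X\|=|X|_1$. For $\rho=2$ we get the spectral norm (see \cite{KS} for the Grassmann case). The norm $\|\cdot\|$ is submultiplicative, $\|e_A\|=1$, and $|X|_\rho\le\|X\|$. It is unchanged by complexification. It is also unchanged when generators are added, because left multiplication by $X$ then becomes a direct sum of copies of itself. The letters $C$ and $c$ denote positive absolute constants, which we do not try to optimize.

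A \emph{rescaling} is an automorphism $e_a\mapsto\zeta_ae_a$ with $\zeta_a=\pm1$ for $a\in M$ and $|\zeta_a|=1$ for $a\in N$. The grade involution is an example.

\begin{lem}\label{norms}
We have $|UX|_\rho\le\|X\||U|_\rho$. Reversion and rescalings are isometries for $|\cdot|_\rho$ and $\|\cdot\|$, and the projections onto the $\G^{\ov k}$ are contractions. If $\rho=2$, then
\begin{equation}\label{split}
\|X\|\le\sup_{|V|_2=1}|\Pi_i(XV)|_2+\sup\{|UX|_2:\ |U|_2=1,\ U\text{ has null degree}<i\}.
\end{equation}
\end{lem}
\begin{proof}
Let $(U,V)$ be the coefficient of $e_{1\ldots n}$ in $UV$. The matrix of this bilinear form is a signed permutation matrix that pairs null degree $i$ with codegree $i$. Also $(UX,V)=(U,XV)$. Hence left and right multiplication by $X$ have equal $\ell^2$ operator norms, and the second supremum in \eqref{split} is the norm of $V\mapsto(1-\Pi_i)(XV)$. This gives \eqref{split} and the first claim, which is obvious for $\rho=1$.

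Reversion and rescalings preserve $|\cdot|_\rho$, so by the first claim they preserve $\|\cdot\|$. The projection onto $\G^{\ov k}$ is a signed average of four isometries.
\end{proof}

\begin{lem}\label{division}
If $i\le r$ and $X=\Pi_iX$, then
\[
\|X\|\le2^i(r+1)^{i/\rho}\max_{J\subseteq N,\ |J|=i}\|Xe_J\| .
\]
\end{lem}
\begin{proof}
For $a\in N$, the element $Xe_a$ has codegree at least $i-1$. By induction, it suffices to treat $i=1$. Every $V$ satisfies
\[
|\Pi_1V|_\rho^\rho\le\sum_{a\in N}|Ve_a|_\rho^\rho=\sum_{a\in N}|e_aV|_\rho^\rho .
\]
For $\rho=1$, take $V=X$. For $\rho=2$, apply this inequality to both terms of \eqref{split}. Since $\|e_aX\|=\|Xe_a\|$ and $UX=\Pi_1(UX)$ for $U\in\G_{p,q}$, each term is at most $\sqrt r\max_a\|Xe_a\|$.
\end{proof}

\section{Adjoint and Twisted Adjoint Representations and Their Defects}\label{s3}

We treat the eight groups together. Fix $k\in\{0,1,2,3\}$ and $t\in\{0,1\}$. Put $X^\circ=X$ if $t=0$ and $X^\circ=\wh X$ if $t=1$. Let $W:=\G^{\ov k}$, and let $P$ be the coordinate projection onto $W$. For $T$ in the group $\G^\times$ of invertible elements and $X\in\G$, define
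\[
\pi_T(U):=T^\circ UT^{-1},\qquad D_X(U):=X^\circ U-UX .
\]
Thus $\pi=\ad$ for $t=0$ and $\pi=\check\ad$ for $t=1$. The third representation $\tilde\ad$ of \cite{FS} agrees on $W$ with $\ad$ for even $k$ and with $\check\ad$ for odd $k$, so it is covered too. Put
\[
\Z:=\{X\in\G:\ D_X(W)=0\},\qquad \Q:=\{T\in\G^\times:\ \psi(T),\chi(T)\in\Z\}.
\]
Then $\Q=\Q^{\ov k}$ for $t=0$ and $\Q=\check\Q^{\ov k}$ for $t=1$. The set $\Z$ is a unital subalgebra that contains the inverses of its invertible elements. It is invariant under reversion and under every rescaling $\sigma$, because
\begin{equation}\label{equiv}
\sigma(D_X(V))=D_{\sigma X}(\sigma V),\qquad \wt{D_X(V)}=-D_{\wt X^\circ}(\wt V).
\end{equation}

For $T\in\G^\times$, we define
\begin{align}
\delta(T)&:=\sup\{\|U-PU\|:\ U\in\pi_T(W),\ \|U\|\le1\},\label{delta}\\
\nu(T)&:=\max_\tau\ \inf\{\|H-e\|:\ H\in\G,\ \tau(T)HT\in\Z\},\label{nu}\\
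d(T)&:=\inf\{\|R-e\|:\ RT\in\Q\}.\label{dist}
\end{align}
For $H=e$, the two products in \eqref{nu} are $\psi(T)$ and $\chi(T)$. So $\nu(T)=0$ means $T\in\Q$, while $\delta(T)=0$ means $\pi_T(W)\subseteq W$. Taking $H=0$ gives $\nu\le1$. Since $\Q$ contains the nonzero scalars, $d\le1$.

\begin{lem}\label{identity}
Let $\epsilon_\tau=\pm1$ be the eigenvalue of $\tau$ on $W$. For $V\in W$, $U=\pi_T(V)$, and $H\in\G$,
\[
H^\circ U-\epsilon_\tau\tau(U)H=\tau(T)^{-1}\,D_{\tau(T^\circ)HT}(V)\,T^{-1}.
\]
\end{lem}
\begin{proof}
Substitute $\epsilon_\tau\tau(U)=\tau(T)^{-1}V\tau(T^\circ)$ and $(\tau(T^\circ)HT)^\circ=\tau(T)H^\circ T^\circ$.
\end{proof}

\begin{rem}
As $\tau$ varies, $\tau(T^\circ)$ takes the values $\wt T$ and $\wh{\wt T}$. The case $H=e$ of the lemma is therefore the computation behind \cite[Lemma 3.3]{AB} and \eqref{FSthm}. It shows that $T\in\Q$ if and only if $\pi_T(W)\subseteq W$.
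\end{rem}

\section{Estimates for Centralizers and Twisted Centralizers}\label{s4}

Let $s\in\{0,1\}$ be the parity of $k+t$. If $B\subseteq M$, $J\subseteq N$, and $|B|+|J|\equiv k\bmod4$, then \eqref{comm} gives
\begin{equation}\label{Dblade}
D_{e_A}(e_Je_B)=\big(1-(-1)^{s|A|+|A\cap B|}\big)\,e_A^\circ e_Je_B .
\end{equation}
Both sides vanish when $J$ meets $A$. For $A_0\subseteq M$, $\eta\in\{0,1\}$, and $i\in\{0,1,2,3\}$, put
\[
\mathcal B_i(A_0,\eta):=\{B\subseteq M:\ |B|+i\equiv k\bmod4,\quad |A_0\cap B|\not\equiv\eta\bmod2\}.
\]
Let $j(A_0,\eta)$ be the least $i$ for which this set is nonempty. It exists unless $(A_0,\eta)=(\emptyset,0)$, and we put $j(\emptyset,0)=\infty$. For a blade $e_A$, take $A_0=A\cap M$ and $\eta\equiv s|A|$, and write
\[
j(A):=j(A_0,\eta),\qquad \mu_i(A):=2^{1-m}|\mathcal B_i(A_0,\eta)| .
\]

Multiplication by a fixed blade does not merge distinct blades, so $\Z$ is spanned by blades. By \eqref{Dblade},
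\begin{equation}\label{Zblade}
e_A\in\Z\quad\Longleftrightarrow\quad |N\setminus A|<j(A).
\end{equation}
This is a compact form of the descriptions of $\Z$ in \cite{centr}. Let $P_\Z$ be the coordinate projection onto $\Z$.

\begin{lem}\label{tablelem}
The number $j$ in Table \ref{tab} is the largest finite value of $j(A_0,\eta)$ with $\eta\in\{0,s\}$, and is $0$ if there is no finite value.
\end{lem}
\begin{proof}
Put $a=|A_0|$. The sizes of the sets $B\subseteq M$ with $|A_0\cap B|\not\equiv\eta$ are
\begin{equation}\label{sizes}
\begin{array}{ll}
1,\dots,m\ \ (a\text{ odd}),\quad 1,\dots,m-1\ \ (a\text{ even}),&\text{if }\eta=0,\ 0<a<m;\\
0,\dots,m\ \ (a\text{ even}),\quad 0,\dots,m-1\ \ (a\text{ odd}),&\text{if }\eta=1,\ a<m;\\
\text{the integers in $[0,m]$ of parity }1-\eta,&\text{if }a=m.
\end{array}
\end{equation}
The number $j(A_0,\eta)$ is the least remainder of $k-|B|$ modulo $4$ over these sizes. Maximizing the finite values over $a$ gives the following quadruples for $k=0,1,2,3$:
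\[
\begin{array}{c|ccccc}
&m=0&m=1&m=2&m=3&m\ge4\\ \hline
\eta=0&\text{none}&(3,0,1,2)&(3,0,1,2)&(2,0,1,1)&(1,0,1,0)\\
\eta=1&(0,1,2,3)&(0,1,2,3)&(0,1,1,2)&(0,1,0,1)&(0,1,0,1)
\end{array}
\]
Use the first row if $s=0$ and the maximum of the two rows if $s=1$.
\end{proof}

We divide the blades into \emph{classes} according to $|A|\bmod4$, $|A\cap N|\bmod4$, whether $A\cap M=\emptyset$, and whether $A\supseteq M$. There are at most $16+4+4=24$ classes.

\begin{lem}\label{mu}
The functions $\mu_i(A)$ and $j(A)$ are constant on each class. If $\mu_i(A)\ne0$, then $\mu_i(A)\ge1/16$.
\end{lem}
\begin{proof}
With $a=|A\cap M|$ and $0^0=1$, the binomial formula gives
\[
\mu_i(A)=2^{-m-2}\sum_{\zeta^4=1}\zeta^{i-k}\Big((1+\zeta)^m-(-1)^{s|A|}(1-\zeta)^a(1+\zeta)^{m-a}\Big).
\]
The terms with $\zeta=\pm1$ depend on $a$ only through the conditions $a=0$ and $a=m$. For the other two roots, $1-\zeta=-\zeta(1+\zeta)$, so only $a\bmod4$ matters. This proves the first claim.

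The second claim is trivial for $m\le5$. Let $m>5$ and $\mathcal B_i\neq\emptyset$. Choose $M'\subseteq M$ of size $5$, meeting both $A$ and $M\setminus A$ if $0<a<m$. Every subset of $M\setminus M'$ can be completed to a member of $\mathcal B_i$ by a subset of $M'$. For $0<a<m$, this follows from \eqref{sizes} applied to $M'$. For $a\in\{0,m\}$, it holds because membership in $\mathcal B_i$ depends only on $|B|\bmod4$. Hence $|\mathcal B_i|\ge2^{m-5}$.
\end{proof}

\begin{lem}\label{linear}
Let $\beta(X):=\max_{B\subseteq M\cup N}\|D_X(Pe_B)\|$. For all $X\in\G$,
\[
\|X-P_\Z X\|\le10^4(r+1)^{j/\rho}\beta(X).
\]
\end{lem}
\begin{proof}
We may work over $\mathbb C$. By \eqref{equiv}, the seminorm $\beta$ is invariant under reversion and rescalings. The projections that fix $|A|\bmod4$, fix $|A\cap N|\bmod4$, select $A\cap M=\emptyset$, or select $A\supseteq M$ are averages of compositions of these maps with unimodular weights. So they do not increase $\beta$. The projection selecting $\emptyset\ne A\cap M\ne M$ increases it by a factor of at most $3$. Thus each of the at most $24$ class components $X'$ of $X$ has $\beta(X')\le3\beta(X)$.

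Let $\mathcal H_i$ be the span of the blades with null degree congruent to $i$ modulo $4$. We claim that
\begin{equation}\label{average}
2^{-m}\sum_{B\subseteq M}D_{X'}\big(P(Ve_B)\big)e_B^{-1}=\mu_i\,(X')^\circ V,\qquad V\in\mathcal H_i,
\end{equation}
where $\mu_i$ is the value on the class of $X'$. For $V=e_J$, $J\subseteq N$, this is \eqref{Dblade}. The general case follows because both sides commute with right multiplication of $V$ by a blade of $\G_{p,q}$, as a change of the summation index shows.

Let $i$ be the value of $j(A)$ on the class. If $i>r$, then $X'\in\Z$ by \eqref{Zblade}. Otherwise $i\le j$ and $X'-P_\Z X'=\Pi_iX'$. For $J\subseteq N$ with $|J|=i$, formula \eqref{average} and Lemma \ref{mu} give
\[
\|(\Pi_iX')e_J\|=\|X'e_J\|\le16\beta(X')\le48\beta(X).
\]
Apply Lemma \ref{division} and sum over the classes, noting that $24\cdot48\cdot2^3<10^4$.
\end{proof}

\section{Related Works}\label{s5}

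For non-degenerate algebras, the stabilizers of $\G^{\ov k}$ were determined in \cite{Inner} for $\ad$ and in \cite{GenSpin} for $\check\ad$. For degenerate algebras, the even and odd subspaces are treated in \cite{Some}, sums of two subspaces $\G^{\ov k}$ in \cite{AB}, and the subspaces $\G^{\ov k}$ themselves in \cite{FS}, which is the work closest to ours. All of these results concern exact preservation. We know of no earlier estimate for the distance to these groups in terms of the defect.

The question is modeled on the perturbation theory of Kadison and Kastler \cite{KK}, in which close operator algebras are to be conjugated by a unitary close to the identity. A solution for all von Neumann algebras is given in the recent preprint \cite{OAI}. That result does not cover our situation: in general $\pi_T(W)$ is neither an algebra nor self-adjoint, and $\G$ is not semisimple for $r>0$. Robust characterizations of fermionic Gaussian states with constants independent of the dimension appear in \cite{BCWW,WL}. They concern orbits of compact spin groups on spinors.

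Several of our tools are borrowed. Passing from a near inclusion to commutants through an estimate for commutators follows Christensen \cite{Chr}. Comparing close subspaces of equal dimension is standard \cite{Kato}. The average \eqref{average} is a variant of the Reynolds operators of \cite{Rey}. The square roots in Lemma \ref{correct} come from the generalized polar decomposition \cite{HMT}, and that lemma is in the spirit of the correction of approximate representations \cite{Kaz}. The construction in Lemma \ref{code} uses Reed--Solomon codes \cite{RS} and the pairing states of \cite{BCS}. Everything we need from these ideas is proved here.

\section{Stability of the Groups $\Q^{\ov k}$ and $\check\Q^{\ov k}$}\label{s6}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for every real or complex algebra $\G_{p,q,r}$, each of the eight groups, $\rho\in\{1,2\}$, and every $T\in\G^\times$,
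\begin{gather}
\tfrac13\,\nu(T)\le d(T)\le C\,\nu(T),\label{main1}\\
\tfrac16\,\delta(T)\le d(T)\le C\,(r+1)^{j/\rho}\,\delta(T),\label{main2}
\end{gather}
where $j$ is given in Table \ref{tab}.
\end{thm}

The proof rests on two lemmas. Neither of them estimates $T$ or $T^{-1}$, which is why no condition number appears. The subalgebra $\A$ in the first lemma will be all of $\G$ until Section \ref{s8}.

\begin{lem}\label{transfer}
Let $\A\subseteq\G$ be the unital subalgebra generated by some of the $e_a$. Suppose that $\kappa\ge1$ and
\[
\|X-P_\Z X\|\le\kappa\sup\{\|D_X(V)\|:\ V\in W,\ \|V\|\le1\},\qquad X\in\A .
\]
Then for every $T\in\A^\times$ and each $\tau$, there is $H\in\A$ with $\tau(T^\circ)HT\in\Z$ and $\|H-e\|\le8\kappa\delta(T)$. In particular, $\nu(T)\le8\kappa\delta(T)$.
\end{lem}
\begin{proof}
Write $\delta=\delta(T)$. If $8\kappa\delta\ge1$, take $H=0$. Assume $8\kappa\delta<1$. Then $P:\pi_T(W)\to W$ is injective, hence bijective. So for every $V\in W$, there is $U\in\pi_T(W)$ with
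\[
\|\epsilon_\tau\tau(U)-V\|=\|U-V\|\le\frac{\delta}{1-\delta}\|V\|\le2\delta\|V\| .
\]
The linear space $E:=\{H\in\A:\ \tau(T^\circ)HT\in\Z\}$ has the same dimension as $\Z\cap\A$. For $H\in E$, Lemma \ref{identity} gives $H^\circ U=\epsilon_\tau\tau(U)H$. Therefore
\[
\|D_H(V)\|=\|H^\circ(V-U)-(V-\epsilon_\tau\tau(U))H\|\le4\delta\|H\|\|V\| .
\]
By the hypothesis, $\|H-P_\Z H\|\le4\kappa\delta\|H\|\le\frac12\|H\|$ for all $H\in E$. Hence $P_\Z:E\to\Z\cap\A$ is injective, and so bijective. Choose $H\in E$ with $P_\Z H=e$. Then $\|H\|\le2$ and $\|H-e\|\le8\kappa\delta$.
\end{proof}

\begin{lem}\label{correct}
For all $T\in\G^\times$, we have $d(T)\le C\nu(T)$.
\end{lem}
\begin{proof}
Since $d\le1$, we may assume that $\nu(T)$ is below a small absolute constant. Let $\varepsilon>\nu(T)$ also be below this constant, and choose $H,H'$ within $\varepsilon$ of $e$ such that
\[
z:=\wt THT\in\Z,\qquad z':=\wh{\wt T}H'T\in\Z .
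\]
The elements $K,K_1,R_1,H_1,H_2,R_2$ below are obtained from $H$ and $H'$ by a fixed number of products, inverses, involutions, averages, and square roots given by the binomial series. They are thus well defined and within $C\varepsilon$ of $e$.

\emph{Step 1: the grade involution.} Put $K:=(\wh{H'})^{-1}H$. Then
\[
z_1:=\wh T^{-1}KT=(\wh{z'})^{-1}z\in\Z,\qquad T^{-1}\wh KKT=\wh{z_1}z_1\in\Z .
\]
It follows that $(\wh KK)^{-1/2}$ lies in the closed subalgebra $T\Z T^{-1}$. So $K_1:=K(\wh KK)^{-1/2}$ satisfies $y:=\wh T^{-1}K_1T\in\Z$. From $\wh K(K\wh K)^{-1/2}=(\wh KK)^{-1/2}\wh K$ we get $\wh{K_1}K_1=e$. Put $R_1:=(e+K_1)/2$ and $T_1:=R_1T$. Then $\wh{R_1}K_1=R_1$, which gives
\begin{equation}\label{parity}
T_1=\wh{T_1}\,y .
\end{equation}

\emph{Step 2: the reversion.} The space $E:=\{X:\ \wt{T_1}XT_1\in\Z\}$ contains $H_1:=\wt{R_1}^{-1}HR_1^{-1}$ and is invariant under reversion. It is also invariant under the grade involution. Indeed, if $x=\wt{T_1}XT_1\in\Z$, then $\wt{T_1}\wh XT_1=\wt y\,\wh x\,y\in\Z$ by \eqref{parity}. Hence the $\G^{\ov0}$ component $H_2$ of $H_1$ belongs to $E$.

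The root $R_2:=H_2^{1/2}$ is fixed by both involutions. For $S:=R_2T_1$ we obtain $S=\wh Sy$ and
\[
\psi(S)=\wt{T_1}H_2T_1\in\Z,\qquad \chi(S)=\wt y^{\,-1}\psi(S)\in\Z .
\]
Thus $R_2R_1T\in\Q$ and $d(T)\le\|R_2R_1-e\|\le C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound in \eqref{main1} is Lemma \ref{correct}. Together with Lemmas \ref{linear} and \ref{transfer} for $\A=\G$, it gives the upper bound in \eqref{main2}.

For the lower bounds, let $RT\in\Q$ and $x=\|R-e\|$. Taking $H=\tau(R)R$ gives $\nu(T)\le2x+x^2$. Since $d\le1$, it follows that $\nu\le3d$. If $x\le1/3$ and $U\in\pi_T(W)$, then $\pi_R(U)\in W$ and
\[
\|U-PU\|\le2\|\pi_R(U)-U\|=2\|D_{R-e}(U)R^{-1}\|\le\frac{4x}{1-x}\|U\|\le6x\|U\| .
\]
If $x>1/3$, then $\delta(T)\le2\le6x$. Hence $\delta\le6d$.
\end{proof}

\section{Optimality of the Exponents and Examples}\label{s7}

\begin{thm}\label{sharp}
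There is an absolute constant $c>0$ such that, in every case of Theorem \ref{main} with $\Q\ne\G^\times$,
\[
\sup_{T\in\G^\times\setminus\Q}\frac{d(T)}{\delta(T)}\ge c\,(r+1)^{j/\rho}.
\]
\end{thm}

We need large elements of $\Lambda$ that almost annihilate the ideal $\mathcal I_i$ of the elements of null degree at least $i$.

\begin{lem}\label{code}
Let $r\ge10^4$ and $l\in\{0,1,2,3\}$. There is a nonzero $Y\in\Lambda$ of codegree exactly $80+l$ such that
\[
\|YV\|\le Cr^{-i/\rho}\,|Y|_\rho\,\|V\|,\qquad V\in\mathcal I_i,\quad i=1,2,3 .
\]
\end{lem}
\begin{proof}
By Bertrand's postulate, there is a prime $h$ with $r/166\le h\le r/83$. In particular, $h>43$. Consider the $80+l$ \emph{positions} $(u,0)$, $1\le u\le40+l$, and $(u,1)$, $1\le u\le40$. Choose distinct null generators $\theta_{u,\epsilon,y}$, one for each position $(u,\epsilon)$ and each $y\in\mathbb Z_h$. A polynomial $f$ over $\mathbb Z_h$ of degree less than $20$ and an element $g\in\mathbb Z_h$ define a \emph{word} $I\subseteq N$, namely the index set of the $80+l$ generators $\theta_{u,\epsilon,f(u)+\epsilon g}$. There are $h^{21}$ words.

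Let $\theta_I$ be the product of the generators of $I$ in the lexicographic order of positions. Define $Y_I=\pm e_{N\setminus I}$ by $Y_I\theta_I=e_N$, and put
\[
Y:=\sum_IY_I,\qquad\text{so that}\quad |Y|_\rho=h^{21/\rho}.
\]

\emph{Step 1: counting words.} A subset $J$ of a word lies in exactly $w(J)=h^{21-\operatorname{rk}J}$ words, where $\operatorname{rk}J$ is the rank of the linear forms $(f,g)\mapsto f(u)+\epsilon g$ at the positions of $J$. If $J$ involves $b$ values of $u$, then $\operatorname{rk}J\ge\min(b,20)$ by interpolation. The rank is $\min(b,20)+1$ if $J$ contains both positions of some $u$. Consequently,
\begin{equation}\label{count}
\begin{aligned}
w(J)&\le h^{21-i}&&\text{if }|J|\ge i,\\
w(J)w(L)&\le h^{21-i}&&\text{if $J\sqcup L$ is a word and }|J|,|L|\ge i .
\end{aligned}
\end{equation}
For the second bound, the two ranks add up to at least $40$ if both sets involve at least $20$ values of $u$. Otherwise, one set contains both positions of at least $21$ values of $u$ and has rank $21$, while the other has rank at least $i$.

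The number $|Ye_J|_1$ counts the words containing $J$, so the first bound proves the lemma for $\rho=1$. From now on, $\rho=2$, the scalars are complex, and $\lambda:=h^{(21-i)/2}\ge h^9$. We must show that $\|YV\|\le C\lambda\|V\|$.

\emph{Step 2: codegree at least $i$.} We claim that
\begin{equation}\label{flat}
|\Pi_i(YV)|_2\le\lambda|V|_2,\qquad V\in\mathcal I_i .
\end{equation}
Since $\G=\bigoplus_{B\subseteq M}\Lambda e_B$, it suffices to check this on $\Lambda$. There the matrix entry from $e_J$ to $e_{N\setminus L}$, with $|J|,|L|\ge i$, is $\pm1$ if $J\sqcup L$ is a word and $0$ otherwise. Summing over such pairs and using \eqref{count} and the Cauchy--Schwarz inequality, we get
\[
\sum|x_J||y_L|\le\lambda\sum\frac{|x_J|}{\sqrt{w(J)}}\frac{|y_L|}{\sqrt{w(L)}}\le\lambda|x|_2|y|_2
\]
for all vectors $x,y$. This proves \eqref{flat}.

\emph{Step 3: small codegree.} Write $YV=\sum_{L\subseteq N}e_{N\setminus L}G_L$ with $G_L\in\G_{p,q}$. We claim that
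\begin{equation}\label{coef}
\|G_L\|\le2^{40}h^4\|V\|,\qquad |L|\le4 .
\end{equation}
Only words containing $L$ contribute to $G_L$. Divide them into at most $h^4$ families according to the values of $g,f(41),\dots,f(40+l)$, and fix one family. Let $\mathcal U$ be the set of $u\le40$ not involved in $L$. The words of the family agree at all positions with $u\notin\mathcal U$. They are parametrized by $x=(f(u))_{u\in\mathcal U}$, which runs over an affine subspace $\mathcal X\subseteq\mathbb Z_h^{\mathcal U}$.

For $(u,y)\in\mathcal U\times\mathbb Z_h$, put $b_{u,y}:=\theta_{u,0,y}\theta_{u,1,y+g}$. These elements are central and involve disjoint pairs of generators. For $S\subseteq\mathcal U\times\mathbb Z_h$, let $b_S$ be their product over $S$, and let $S(x)$ be the graph of $x$. The word with parameter $x$ has $\theta_I=v\,b_{S(x)}e_L$, where $v$ is a signed blade independent of $x$. Hence $Y_Iv\,b_{S(x)}=\pm e_{N\setminus L}$ with a sign independent of $x$. Expand $V$ over the blades of $\Lambda$ with right coefficients in $\G_{p,q}$, and let $V_S$ be the coefficient of $v\,b_S$. The family then contributes $\pm\sum_{x\in\mathcal X}V_{S(x)}$ to $G_L$.

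For unimodular numbers $z_{u,y}$, put
\[
\xi:=\prod_{(u,y)}\frac{e+\ov{z_{u,y}}\,b_{u,y}}{\sqrt2},\qquad
\Phi(z):=\sum_S2^{-|S|}\Big(\prod_{(u,y)\in S}z_{u,y}\Big)V_S .
\]
We have $|\xi|_2=|v\xi|_2=1$. Consider the $\ell^2$ inner product, linear in the first argument. For $J\subseteq N$, the number $\langle e_J\xi,v\xi\rangle$ vanishes unless $e_J=\pm v\,b_S$ for some $S$, and $\langle v\,b_S\xi,v\xi\rangle=\prod_{S}(z_{u,y}/2)$. Therefore
\[
\langle V\xi U,\,v\xi U'\rangle=\langle\Phi(z)U,U'\rangle,\qquad U,U'\in\G_{p,q},
\]
and so $\|\Phi(z)\|\le\|V\|$.

Fix $x^0\in\mathcal X$ and take $z_{u,y}=\omega_u\exp(2\pi\mathrm i\,\alpha_uy/h)$. Average $\Phi(z)\prod_u\ov{z_{u,x^0_u}}$ over all unimodular $\omega_u$ and over $\alpha\in(\mathcal X-x^0)^\perp$. The first average keeps only the sets $S=S(x)$, and the second keeps only $x\in\mathcal X$. The result is $2^{-|\mathcal U|}\sum_{x\in\mathcal X}V_{S(x)}$. So each family contributes an element of norm at most $2^{40}\|V\|$, and \eqref{coef} follows.

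\emph{Step 4: conclusion.} Apply \eqref{split} to $YV$. Since $\mathcal I_i$ is an ideal, the first term is at most $\lambda\|V\|$ by \eqref{flat}. Let $U$ have null degree less than $i$ and $|U|_2=1$. As $UY$ equals $YU$ or $Y\wh U$, we also have $|\Pi_i(UYV)|_2\le\lambda\|V\|$. The remaining part $(1-\Pi_i)(UYV)$ involves only the $G_L$ with $|L|\le2i-2\le4$. At most $(83h)^4$ of these are nonzero. By \eqref{coef}, this part has $\ell^2$ norm at most $Ch^8\|V\|\le C\lambda\|V\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
If $j=0$ or $r<10^4$, the claim follows from $d\ge\delta/6$. Otherwise, use Lemma \ref{tablelem} to choose $A_0$ and $\eta\in\{0,s\}$ with $j(A_0,\eta)=j$. Choose $l\in\{0,1,2,3\}$ so that $\gamma:=|A_0|+r-80-l$ satisfies $s\gamma\equiv\eta\bmod2$ and $\gamma\not\equiv2\bmod4$. With $Y$ from Lemma \ref{code}, put
\[
X:=e_{A_0}Y,\qquad T:=e+\varepsilon X ,
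\]
and let $\varepsilon\to0^+$ with the algebra fixed.

The element $X$ has grade $\gamma$, so $\tau(X)=X$ for some $\tau$. By \eqref{Zblade}, none of its blades lies in $\Z$. Its distance from $\Z$ is therefore at least $|X|_\rho=|Y|_\rho$. An optimal $H$ for this $\tau$ in \eqref{nu} satisfies $H-e=O(\varepsilon)$, because $T^{-2}$ is admissible. Then
\[
\tau(T)HT-e=2\varepsilon X+(H-e)+O(\varepsilon^2)\in\Z,
\]
and hence
\begin{equation}\label{lower}
3d(T)\ge\nu(T)\ge(2-o(1))\,\varepsilon\,|X|_\rho .
\end{equation}

Let $\sigma$ change the signs of the generators indexed by $A_0$. By \eqref{Dblade},
\[
D_X(V)=X^\circ V',\qquad V':=V-(-1)^\eta\sigma(V),\qquad V\in W .
\]
The definition of $j(A_0,\eta)$ shows that $V'\in\mathcal I_j$. So $\|D_X(V)\|\le Cr^{-j/\rho}|X|_\rho\|V\|$ by Lemma \ref{code}. Since $\pi_T(V)=V+\varepsilon D_X(V)T^{-1}$, we get $\delta(T)\le C\varepsilon r^{-j/\rho}|X|_\rho$ for small $\varepsilon$. Comparison with \eqref{lower} completes the proof.
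\end{proof}

\begin{ex}\label{naive}
The residual $\nu(T)$ cannot be replaced by the distances of $\psi(T)$ and $\chi(T)$ from $\Z$, whether absolute or relative. Take $\G_{1,1,0}$ and $\Q=\check\Q^{\ov1}$, so that $\Z$ consists of the scalars. Put $u=e_1+e_2$ and $T_x=(e+u)\exp(-xe_{12})$. Then $u^2=0$ and $ue_{12}=-e_{12}u=u$, which gives
\[
\psi(T_x)=e+2\exp(-2x)u,\qquad \chi(T_x)=e .
\]
Both norm functions tend to $e$ as $x\to+\infty$. However, $\exp(-xe_{12})\in\Q$ and $T_0\notin\Q$, so $\delta(T_x)=\delta(T_0)>0$ for all $x$.
\end{ex}

\begin{ex}
The ordinary Lipschitz group $\Gamma^\pm\subseteq\check\Q^{\ov1}$ admits no estimate independent of the dimension. Let $\rho=1$, $r=0$, $n\in4\mathbb N$, and
\[
T=e+\varepsilon X,\qquad X=e_{1234}+e_{5678}+\dots+e_{n-3}e_{n-2}e_{n-1}e_n .
\]
As in \eqref{lower}, the relative distance from $T$ to $\check\Q^{\ov1}$, and hence to $\Gamma^\pm$, is at least $(1-o(1))\varepsilon n/6$. But $\|D_X(e_a)\|=2$ for all $a$, so the defect of $T$ on the space of vectors is at most $(2+o(1))\varepsilon$. The stability constant of $\Gamma^\pm$ is thus at least $n/12$, while that of $\check\Q^{\ov1}$ is bounded.
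\end{ex}

\section{Principal Angles and Infinitely Many Generators}\label{s8}

The defect can also be measured by the largest Euclidean principal angle $\vartheta(T)$ between $\pi_T(W)$ and $W$. Its sine is given by \eqref{delta} with $|\cdot|_2$ in place of $\|\cdot\|$.

\begin{thm}\label{angles}
Let $\rho=2$. For every $T\in\G^\times$,
\[
\tfrac16\sin\vartheta(T)\le d(T)\le C(r+1)^{3/2}\sin\vartheta(T).
\]
If $p+q\ge4$, the exponent $3/2$ can be replaced by $1/2$.
\end{thm}
\begin{proof}
The proofs of Lemma \ref{transfer} and of $\delta\le6d$ remain valid when $U$, $V$, and $D_X(V)$ are measured by $|\cdot|_2$. They use only that $\tau$ is isometric, that $P$ is contractive, and that $|XV|_2,|VX|_2\le\|X\||V|_2$. It therefore suffices to prove Lemma \ref{linear}, with the new exponent and some absolute constant, for
\[
\beta_2(X):=\sup\{|D_X(V)|_2:\ V\in W,\ |V|_2\le1\}.
\]
This seminorm has the same invariance as $\beta$, so we may assume that $X$ is supported on one class, with $i=j(A)<\infty$. Put $X_1=X-P_\Z X=\Pi_iX$ and $b=16\beta_2(X)$. Call a residue $i'$ modulo $4$ good if $\mu_{i'}\ne0$. By \eqref{average}, we have $|X_1V|_2=|XV|_2\le b|V|_2$ for $V\in\mathcal H_{i'}$ with $i'$ good.

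First let $V\in\mathcal H_v$ have null degree at least $i$. Let $u\ge0$ be least such that $v-u$ is good. Every blade of $V$ has at least $u$ null generators. Splitting off the last $u$ of them gives $V=\sum_{|J|=u}V_Je_J$ with $V_J\in\mathcal H_{v-u}$ and $\sum|V_J|_2^2=|V|_2^2$. Thus $|X_1V|_2\le(r+1)^{u/2}b|V|_2$.

Next let $V$ have null degree exactly $i-u$ with $u>0$. Then $X_1V$ has codegree at least $u$, so
\[
|X_1V|_2^2\le\sum_{J\subseteq N,\ |J|=u}|X_1Ve_J|_2^2\le(r+1)^ub^2|V|_2^2 .
\]
Any multivector is an orthogonal sum of at most seven elements of these two kinds. We always have $u\le3$. If $m\ge4$, then \eqref{sizes} shows that one of any two consecutive residues is good, so $u\le1$.
\end{proof}

Now take an infinite sequence of anticommuting generators with squares in $\{e,-e,0\}$. Let $\G_{(n)}$ be the Clifford algebra of the first $n$ of them, and let $\G_\infty$ be the completion of $\bigcup_n\G_{(n)}$ in $\|\cdot\|$. The involutions extend to $\G_\infty$. We define $W$ as their joint eigenspace, and $\Z$, $\Q$, $\delta$, $\nu$, $d$ as in Section \ref{s3}.

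\begin{thm}\label{infinite}
In $\G_\infty$, for every signature, each of the eight groups, $\rho\in\{1,2\}$, and every invertible $T$,
\[
\tfrac13\nu(T)\le d(T)\le C\nu(T),\qquad \tfrac16\delta(T)\le d(T)\le C\delta(T).
\]
\end{thm}
\begin{proof}
The proofs of Lemmas \ref{identity} and \ref{correct} and of the two lower bounds do not use finite dimension. It remains to prove $d\le C\delta$.

First let $T\in\A:=\G_{(n)}$. Then $T^{-1}\in\A$, because $\A$ is finite-dimensional. Work in $\G_{(n+3)}$ and compute $\beta$ there, but define $M$, $j(A)$, $\mu_i$, and the classes with respect to $\A$. Formula \eqref{Dblade} holds for $e_A\in\A$ and $J\subseteq\{n+1,n+2,n+3\}$, since $J$ is disjoint from $A$ and $B$. Hence \eqref{average} holds for $V=e_J$ with $|J|=i$.

For $X'\in\A$ we have $\|X'e_J\|=\|X'\|$. Indeed, for $U\in\A$ the number $|X'e_JU|_\rho$ equals $|X'U|_\rho$ or $|X'\wh U|_\rho$, according to the parity of $|J|$. Thus every class component $X'$ of $X\in\A$ with $j(A)<\infty$ satisfies $\|X'\|\le48\beta(X)$. The blades with $j(A)=\infty$ lie in the algebra $\Z$ of $\G_\infty$, by \eqref{Dblade}. It follows that they span $\Z\cap\A$, whether $\Z$ is formed in $\G_{(n+3)}$ or in $\G_\infty$, and that Lemma \ref{transfer} applies with $\kappa=24\cdot48$. The defect of $T$ in $\G_{(n+3)}$ is at most its defect in $\G_\infty$. So $\nu(T)\le C\delta(T)$, and $d(T)\le C\delta(T)$.

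For general $T$, choose $T_n\in\G_{(n)}$ with $T_n\to T$. These elements are eventually invertible. The operators $\pi_{T_n}$ converge in norm to the invertible operator $\pi_T$, so $\delta(T_n)\to\delta(T)$. Finally, $RT_n\in\Q$ means $(RT_nT^{-1})T\in\Q$, so $d(T)\le\liminf d(T_n)$.
\end{proof}

\section{Conclusions}\label{s9}

The equalities $\Gamma^{\ov k}=\Q^{\ov k}$ and $\check\Gamma^{\ov k}=\check\Q^{\ov k}$ of \cite{FS} are the zero-error case of inequalities that hold on all of $\G^\times$. By Theorems \ref{main} and \ref{sharp}, the best constant in the bound of $d$ by $\delta$ is $(r+1)^{j/\rho}$ up to an absolute factor, whenever the group is not all of $\G^\times$. The proof is constructive: a nearby group element is found by solving two linear systems and taking two square roots close to the identity.

Two questions are not settled here. We have not determined the best absolute constants, and we do not claim that the exponents in Theorem \ref{angles} are optimal for each individual group.

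\end{document}
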